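# Optimal Out-of-Sample Averaging of Arbitrary Linear Smoothers When Responses Are Noisy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel machines, nearest neighbors and many other learners forecast by a weighted sum of the training responses, with weights determined by the inputs. We construct a forecast whose out-of-sample mean squared error exceeds that of the best linear combination of $M$ such learners, each trained on all $T$ observations, by at most a constant times $M/T$. The learners need no stability, leverage or norm condition. We assume exchangeable observations and conditionally independent responses, with a known upper bound on their fourth moments and a known positive lower bound on their variances. The constant depends only on these two bounds. The rate is minimax optimal, and it yields asymptotic optimality whenever the oracle's mean squared error dominates $M/T$. Noise is essential: without the variance bound, the minimax rate for exchangeable data is $\min\{1,(M+\sqrt{MV})/T\}$, where $V$ bounds the oracle's degrees of freedom. Our method uses the forecast input when it combines the learners, and we prove that no weight vector computed from the training sample alone can offer the same guarantee.

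**Keywords:** machine learning, model averaging, forecast combination, linear smoothers, oracle inequality

## 1 Introduction

A forecaster who is unsure which predictors matter can train a learner on several subsets of them and combine the results. Qiu et al. (2023) develop this idea for machine learning, building on Bates and Granger (1969) and the Mallows averaging of Hansen (2007). They argue that optimal weighting needs only one structural property: the forecast at any input should be a weighted sum of the training responses. Their theorems, however, concern the fit at the training inputs, and they restrict the traces and singular values of the smoothing matrices. This leaves open whether the structural property suffices for optimal forecasts of a new observation.

Two strands of work bear on the question. The first is in-sample. Wan et al. (2010), Hansen and Racine (2012) and Zhang (2021) prove asymptotic optimality, and Bellec (2018) proves sharp oracle inequalities for affine estimators. The closest result is that of Peng (2026), who obtains the minimax rate of convex aggregation under sub-Gaussian errors and bounded operator norms. For unrestricted weights he obtains the rate $M/T$ under a lower bound on stable ranks.

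The second strand is out-of-sample. Optimal rates are known when the candidates are fixed functions (Forster and Warmuth, 2002; Tsybakov, 2003; Mourtada et al., 2021; Høgsgaard et al., 2026). Sample splitting transfers such results to arbitrary learners, but the benchmark is then trained on fewer observations (Maillard et al., 2021). Comparisons with the full-sample benchmark rely on stability (Lecué and Mitchell, 2012) or on convergence of parameter estimates (Zhang and Liu, 2023).

In this paper, we show that linearity in the responses is the only property of the learners that is needed. For exchangeable data with conditionally independent responses, bounded fourth moments and variances bounded away from zero, we match the best full-sample linear combination with leading constant one and a remainder of order $M/T$. Training the candidates on the same data therefore costs nothing in rate, however unstable they are. To our knowledge, the corresponding in-sample statement was also open, and we deduce it for Gaussian errors with known variance.

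Three lower bounds explain the form of this result. The remainder cannot be reduced in order. If the variance bound is dropped, the rate deteriorates, so noise makes the benchmark easier to match. Finally, the customary format of estimating one weight vector from the training sample can fail completely. Our forecast is accordingly not a fixed weighted average.

The construction uses several known devices. Treating the target as one more exchangeable observation goes back at least to Haussler et al. (1994), and shrinking by leverage comes from Forster and Warmuth (2002). Hiding some responses and rescaling the others is the device of Horvitz and Thompson (1952); related cross-validation schemes appear in Li et al. (2020) and Chaudhuri and Chatterjee (2023). Our pilot weights resemble split-sample instrumental variables (Angrist and Krueger, 1995). The new ingredient is an accounting argument, in which variance removed from the oracle pays for the error of the pilot. We combine it with a recursion on unresolved directions, in the spirit of partial coloring (Spencer, 1985), which avoids logarithmic factors.

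Section 2 sets up the problem. Section 3 describes the method, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Techniques for Averaging Forecasts

We observe $(X_t,y_t)$ for $t=1,\ldots,T$ and a new input $X_{T+1}$. The inputs lie in an arbitrary measurable space, and $y_t=f(X_t)+e_t$. Write $X=(X_1,\ldots,X_T)$.

### 2.1 Linear Smoothers

There are $M$ candidate learners. They satisfy the first condition of Qiu et al. (2023).

**Condition C.1** *For $m=1,\ldots,M$, the forecast at $x$ is $\hat f_{(m)}(x)=P_{(m)}(x,X)(y_1,\ldots,y_T)^\top$, where the row vector $P_{(m)}(x,X)$ is a known measurable function of the inputs.*

Examples include ridge and minimum-norm regression, principal component regression, local polynomials, nearest neighbors and least squares support vector regression (LSSVR). Each learner may use its own subset of predictors. Tuning parameters and tree partitions may depend on the inputs, but not on the responses.

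### 2.2 The Out-of-Sample Benchmark

For a possibly randomized forecast $\hat f$, define the risk
$$R_T(\hat f)=\mathbb E\{\hat f(X_{T+1})-f(X_{T+1})\}^2 .$$
For $w\in\mathbb R^M$, let $\hat f_w=\sum_m w_m\hat f_{(m)}$ and $R_T(w)=R_T(\hat f_w)$. With $\mathcal W$ denoting the unit simplex, put
$$\xi_T=T\inf_{w\in\mathcal W}R_T(w),\qquad V_T(w)=(T+1)\,\mathbb E\Big\|\sum_m w_mP_{(m)}(X_{T+1},X)\Big\|^2 .$$
Thus $\xi_T$ is the out-of-sample counterpart of the oracle risk in Qiu et al. (2023), and $V_T(w)$ measures degrees of freedom. Mallows, jackknife and cross-validation averaging all compute a vector $\hat w$ from the training sample and report $\hat f_{\hat w}$.

## 3 Averaging with Hidden Responses

Deleting an observation changes the inputs that a learner sees, and may change its behavior arbitrarily. We therefore keep every input and hide only responses.

### 3.1 Restriction and Correction

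Put $n=T+1$. Label the training observations and the target by $1,\ldots,n$ in uniformly random order, and call them *units*. Let $\tau$ be the label of the target. From now on, $y$ is the vector of all $n$ responses, of which only $y_\tau$ is unobserved.

Train learner $m$ on all units except $i$, in label order, and evaluate it at input $i$. The result is $(A_{(m)}y)_i$, where $A_{(m)}$ is a known $n\times n$ matrix with zero diagonal. Write $A(w)=\sum_m w_mA_{(m)}$.

An *affine forecast* on a set $I$ of units is a map $g(y)=A_gy+b_g$ on $\mathbb R^I$ such that $A_g$ has zero diagonal. A *family* is an affine subspace of such maps. We use two operations.

**Restriction.** A *$\rho$-thinning* of $I$ is a subset $J$ that retains each unit independently with probability $\rho$, independently of the data. The responses in $J$ stay hidden and the others are revealed. The restriction $g|_J$ is the affine forecast on $J$ that keeps the coordinates of $g$ in $J$ and treats the revealed responses as constants.

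**Correction.** Let $U\subset\mathbb R^I$ be a subspace with orthogonal projection $\Pi$, and let $h_i=\Pi_{ii}$. Given a constant $\gamma\ge4$, define
$$(\mathcal T_Ug)(y)_i=\frac{\{g(y)+\Pi(y-g(y))\}_i-a_iy_i}{1+\gamma h_i},\qquad a_i=h_i-(\Pi A_g)_{ii}. \tag{1}$$
This regresses the residuals on $U$, removes the contribution of $y_i$ to its own forecast, and shrinks by leverage. The map $\mathcal T_U$ is affine and takes affine forecasts to affine forecasts. Moreover,
$$\mathcal T_U(g+u)=\mathcal T_Ug\quad\text{for every constant } u\in U. \tag{2}$$
If $g-g'$ has matrix $A$, then $\mathcal T_Ug-\mathcal T_Ug'$ has matrix
$$\operatorname{diag}\{(1+\gamma h_i)^{-1}\}\,\operatorname{off}(A-\Pi A), \tag{3}$$
where $\operatorname{off}$ sets the diagonal to zero. The Frobenius norm of (3) is at most $\|A\|_F$.

### 3.2 Simple Hidden-Response Averaging

Fix $0<\rho\le1/2$ and draw a $\rho$-thinning $J$ conditioned to contain $\tau$. Let $z$ equal $y/(1-\rho)$ outside $J$ and zero on $J$. Put $U=\{(A(w)z)_J:w\in\mathbb R^M\}$ and report $(\mathcal T_U0)(y_J)_\tau$, with $\gamma=4$.

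Hiding responses adds a variance of order $\rho V_T(w)/T$, and fitting on $J$ costs an order of $M/(\rho T)$. No choice of $\rho$ makes both terms of order $M/T$ when $V_T(w)$ is large.

### 3.3 Recursive Hidden-Response Averaging

To do better, we apply the rescaled responses only to the *difference* between the oracle and a pilot. The pilot makes the residuals nearly orthogonal to a subspace of instruments. If the oracle's errors are also nearly orthogonal to that subspace, the pilot is close to the oracle in most directions. If they are not, correction (1) improves on the oracle by enough to cover the pilot's error. The remaining directions form a smaller family, to which the same steps are applied.

We call the resulting method recursive hidden-response averaging (RHA). It uses two constants $B\ge\underline\sigma>0$, specified in Section 4. Put $\kappa=\underline\sigma^2/B^2$ and
$$\gamma=\frac8\kappa,\quad \alpha=\frac\kappa6,\quad c=\frac{\kappa}{8(1+\gamma)^2},\quad \beta=\frac{\alpha c\kappa}{32},\quad q=\frac{\alpha\beta}2,\quad \delta=\frac{q(\alpha c)^2}{2\cdot10^5}. \tag{4}$$
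In Box 1, $\mathcal D$ is the space of differences of members of the current family $\mathcal G$, and $\Pi_j$ projects onto $U_j$. Each map $g\mapsto g^{(j)}$ is affine, so $\Delta^{(j)}=(g+\Delta)^{(j)}-g^{(j)}$ is a linear function of $\Delta\in\mathcal D$. All choices of bases and minimizers follow fixed measurable conventions.

**Box 1. Algorithm for RHA**

Divide the responses by $B$. Start with $I=\{1,\ldots,n\}$ and $\mathcal G=\{y\mapsto A(w)y:w\in\mathbb R^M\}$. While $\dim\mathcal G\ge1$, perform the following round, at most $\lceil\log_2n\rceil$ times. Condition every thinning to contain $\tau$.

1. Take a Frobenius-orthonormal basis $A_1,\ldots,A_r$ of $\{A_\Delta:\Delta\in\mathcal D\}$. Let $U_0$ be spanned by the eigenvectors of $\sum_jA_jA_j^\top$ with eigenvalue above $\delta$. Put $g^{(0)}=\mathcal T_{U_0}g$.

2. Draw an $\alpha$-thinning $I_1$ of $I$. Let $v$ equal $y/(1-\alpha)$ on $I\setminus I_1$ and zero on $I_1$. Put
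$$U_1=\{\Delta^{(0)}(v)_{I_1}:\Delta\in\mathcal D\},\qquad g^{(1)}=\mathcal T_{U_1}(g^{(0)}|_{I_1}).$$

3. Draw a $1/2$-thinning $I_2$ of $I_1$. Let $u$ equal $y$ on $I\setminus I_1$, $2y$ on $I_1\setminus I_2$, and zero on $I_2$. Let the pilot $\hat g\in\mathcal G$ minimize
$$\Psi(g)=\|\Pi_0A_g\|_F^2+\alpha^{-1}\|\Pi_1(g^{(0)}(u)-u)_{I_1}\|^2 .$$

4. Choose a basis of $\mathcal D$ that diagonalizes both nonnegative quadratic forms $\|A_\Delta\|_F^2$ and
$$Q(\Delta)=\|\Pi_0A_\Delta\|_F^2+\alpha^{-1}\|\Pi_1\Delta^{(0)}(u)_{I_1}\|^2 .$$
Let $\mathcal B$ be spanned by the basis vectors with $Q(\Delta)<c\|A_\Delta\|_F^2$, and $\mathcal C$ by the others.

5. Draw a $\beta$-thinning $I_3$ of $I_2$. Let $z$ equal $y$ on $I_1\setminus I_2$, $y/(1-\beta)$ on $I_2\setminus I_3$, and zero on $I_3$. Put
$$U_3=\{\Delta^{(1)}(z)_{I_3}:\Delta\in\mathcal C\},\qquad g^{(3)}=\mathcal T_{U_3}(g^{(1)}|_{I_3}).$$
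Replace $I$ by $I_3$ and $\mathcal G$ by $\mathcal G'=\{g^{(3)}:g\in\hat g+\mathcal B\}$.

If the final family has a single member $g$, report $B\,g(y_I)_\tau$. Otherwise report zero.

The algorithm never uses $y_\tau$. Given the matrices $A_{(m)}$, it needs a number of standard linear algebra operations that is polynomial in $T$ and $M$.

### 3.4 An Illustration with LSSVR

Let $K_{(m)}$ be the kernel matrix of all $n$ inputs, computed from the predictors of sub-model $m$. For a penalty $\lambda_m>0$, put $G_{(m)}=(K_{(m)}+\lambda_m\mathrm{Id})^{-1}$. The usual leave-one-out identity for LSSVR without an intercept gives
$$A_{(m)}=\mathrm{Id}-\operatorname{diag}(G_{(m)})^{-1}G_{(m)} .$$
One matrix inversion per sub-model therefore supplies everything that Box 1 needs.

## 4 Optimality of RHA

The remaining conditions concern the data alone.

**Condition C.2** *The pairs $(X_t,y_t)$, $t=1,\ldots,T+1$, are exchangeable. Given all the inputs, the $y_t$ are independent, with means $f(X_t)$ and fourth moments at most $B^4$.*

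**Condition C.3** *Given all the inputs, each $y_t$ has variance at least $\underline\sigma^2>0$.*

These conditions allow i.i.d. inputs from any distribution and heteroskedasticity of unknown form. The moment bound amounts to a bounded regression function together with bounded fourth moments of the errors.

**Theorem 1** *Under Conditions C.1–C.3, for all $T$ and $M$,*
$$R_T(\hat f^{\mathrm{RHA}})\le\inf_{w\in\mathbb R^M}R_T(w)+C_0\,\kappa^{-15}B^2\,\frac{M}{T+1}, \tag{5}$$
*where $\kappa=\underline\sigma^2/B^2$ and $C_0$ is an absolute constant.*

The order of the remainder cannot be improved, even against the simplex and at a prescribed level of the oracle risk. The rate in the next theorem is classical for fixed candidates (Tsybakov, 2003).

**Theorem 2** *Let $T\ge10$, $2\le M\le T$ and $0\le\xi\le T/4$. There are $M$ learners and finitely many i.i.d. models satisfying Conditions C.1–C.3, with $B=2$ and $\underline\sigma=1/10$, such that $\xi\le\xi_T\le\xi+1/20$ in each model, and every forecast has $TR_T(\hat f)\ge\xi_T+M/24$ in at least one.*

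To see the role of noise, drop Condition C.3 and define
$$\mathcal E(T,M,V)=\sup_{\text{learners}}\ \inf_{\hat f}\ \sup_{\text{models},\,w}\ \{R_T(\hat f)-R_T(w)\}.$$
Here the $M$ learners satisfy Condition C.1, the models satisfy Condition C.2 with $B=1$, and $w$ ranges over the points of $\mathcal W$ with $V_T(w)\le V$.

**Theorem 3** *For $T\ge3$, $M\ge2$ and $V\ge3$, up to absolute constant factors,*
$$\mathcal E(T,M,V)\asymp\min\Big\{1,\frac{M+\sqrt{MV}}{T}\Big\}.$$
*The rate is attained by the method of Section 3.2 or by the zero forecast.*

With $M=2$ and $V=T^2$, the excess risk does not even tend to zero. The lower bound samples inputs without replacement, and we do not claim it for i.i.d. inputs.

The next theorem shows why the forecast input enters our construction.

**Theorem 4** *For every $T\ge16$ there are two learners and finitely many i.i.d. models satisfying Conditions C.1–C.3, with $B=2$ and $\underline\sigma=1$, such that $\sqrt T\le\xi_T\le\sqrt T+1$ in each model. Every possibly randomized $\hat w\in\mathbb R^2$ computed from the training sample has $R_T(\hat f_{\hat w})\ge1/2$ in at least one of them.*

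These learners are deliberately artificial. At the training inputs, however, both equal $1-T^{-1/4}$ times the sample mean, so they satisfy Conditions C.1–C.7 of Qiu et al. (2023). Those conditions therefore cannot imply out-of-sample optimality of any weight vector computed from the training sample.

We close the section with two consequences.

**Corollary 5** *Assume Conditions C.1–C.3 with $B$ and $\underline\sigma$ fixed, and let $\xi_T<\infty$. If $M/\xi_T\to0$, then*
$$\limsup_{T\to\infty}\frac{R_T(\hat f^{\mathrm{RHA}})}{\inf_{w\in\mathcal W}R_T(w)}\le1 .$$
*This covers LSSVR sub-models with any predetermined predictor subsets, kernels and positive penalties. Over the class of all learners satisfying Condition C.1, the requirement $M/\xi_T\to0$ cannot be weakened to $M/\xi_T\le\varepsilon$ for any fixed $\varepsilon>0$.*

For comparison, the in-sample result of Qiu et al. (2023) for LSSVR needs the analogue of $M^2/\xi_T\to0$. It also needs the basis matrix to have full column rank, which excludes the infinite basis of the Gaussian kernel. On the other hand, it does not need a bounded regression function or exchangeable inputs.

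**Corollary 6** *Let $y\sim N(\mu,\sigma^2\mathrm{Id}_T)$ with $\sigma>0$ known. Let $\hat\mu_{(1)},\ldots,\hat\mu_{(M)}$ be arbitrary fixed affine functions of $y$. There is an estimator $\hat\mu$ such that, for every $\mu\in\mathbb R^T$,*
$$\mathbb E\|\hat\mu-\mu\|^2\le\min_{w\in\mathbb R^M}\mathbb E\Big\|\sum_mw_m\hat\mu_{(m)}-\mu\Big\|^2+C\sigma^2M,$$
*where $C$ is an absolute constant.*

For Gaussian errors and the risk benchmark, this settles the linear aggregation problem raised by Bellec (2018, Section 7.2) and restated as Question Q4 by Peng (2026). It needs no restriction on stable ranks, operator norms or the mean.

## 5 Conclusion

For exchangeable data with bounded fourth moments and nondegenerate, conditionally independent noise, linearity in the responses is enough to match the best full-sample combination at the rate $M/T$. The guarantee fails without the variance bound, and it is out of reach for weights computed from the training sample alone.

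The results have several limits. They concern expected risk rather than realized loss. The constants in (4) are chosen for the proof and are far too conservative for samples of ordinary size. Condition C.2 excludes lagged responses as predictors, and Condition C.1 excludes trees whose splits use the responses. Practical constants and an extension to dynamic panels are natural next problems.

## References

ANGRIST, J. D. AND A. B. KRUEGER (1995): "Split-Sample Instrumental Variables Estimates of the Return to Schooling," *Journal of Business & Economic Statistics*, 13.

BATES, J. M. AND C. W. J. GRANGER (1969): "The Combination of Forecasts," *Operational Research Quarterly*, 20.

BELLEC, P. C. (2018): "Optimal Bounds for Aggregation of Affine Estimators," *Annals of Statistics*, 46.

BOUCHERON, S., G. LUGOSI, AND P. MASSART (2013): *Concentration Inequalities*, Oxford University Press.

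CHAUDHURI, A. AND S. CHATTERJEE (2023): "A Cross-Validation Framework for Signal Denoising with Applications to Trend Filtering, Dyadic CART and Beyond," *Annals of Statistics*, 51.

FORSTER, J. AND M. K. WARMUTH (2002): "Relative Expected Instantaneous Loss Bounds," *Journal of Computer and System Sciences*, 64.

HANSEN, B. E. (2007): "Least Squares Model Averaging," *Econometrica*, 75.

HANSEN, B. E. AND J. S. RACINE (2012): "Jackknife Model Averaging," *Journal of Econometrics*, 167.

HAUSSLER, D., N. LITTLESTONE, AND M. K. WARMUTH (1994): "Predicting {0,1}-Functions on Randomly Drawn Points," *Information and Computation*, 115.

HØGSGAARD, M. M., P. REBESCHINI, AND T. WEGEL (2026): "Aggregation with Exponential Weights Is Optimal in Expectation," arXiv:2607.02247.

HORVITZ, D. G. AND D. J. THOMPSON (1952): "A Generalization of Sampling Without Replacement from a Finite Universe," *Journal of the American Statistical Association*, 47.

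LECUÉ, G. AND C. MITCHELL (2012): "Oracle Inequalities for Cross-Validation Type Procedures," *Electronic Journal of Statistics*, 6.

LI, T., E. LEVINA, AND J. ZHU (2020): "Network Cross-Validation by Edge Sampling," *Biometrika*, 107.

MAILLARD, G., S. ARLOT, AND M. LERASLE (2021): "Aggregated Hold-Out," *Journal of Machine Learning Research*, 22.

MOURTADA, J., T. VAŠKEVIČIUS, AND N. ZHIVOTOVSKIY (2021): "Distribution-Free Robust Linear Regression," *Mathematical Statistics and Learning*, 4.

NEMIROVSKI, A. (2000): "Topics in Non-Parametric Statistics," in *Lecture Notes in Mathematics* 1738, Springer.

PENG, J. (2026): "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

QIU, Y., W. WANG, T. XIE, J. YU, AND X. ZHANG (2023): "Boosting Store Sales Through Machine Learning-Informed Promotional Decisions," working paper.

SHAMIR, A. (1979): "How to Share a Secret," *Communications of the ACM*, 22.

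SPENCER, J. (1985): "Six Standard Deviations Suffice," *Transactions of the American Mathematical Society*, 289.

TSYBAKOV, A. B. (2003): "Optimal Rates of Aggregation," in *Learning Theory and Kernel Machines*, Springer.

WAN, A. T., X. ZHANG, AND G. ZOU (2010): "Least Squares Model Averaging by Mallows Criterion," *Journal of Econometrics*, 156.

ZHANG, X. (2021): "A New Study on Asymptotic Optimality of Least Squares Model Averaging," *Econometric Theory*, 37.

ZHANG, X. AND C.-A. LIU (2023): "Model Averaging Prediction by K-Fold Cross-Validation," *Journal of Econometrics*, 235.

# APPENDIX

## A Related Proofs

### A.1 Necessary Lemmas

Throughout this subsection, $I$ is a finite set and $(y_i)_{i\in I}$ are independent, with means $\mu_i$ and $\mathbb Ey_i^4\le1$. In particular $\mu_i^2\le\mathbb Ey_i^2\le1$. For a nonrandom affine forecast $g$ and a subspace $U$ with projection $\Pi$, write
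$$\mathcal R_I(g)=\mathbb E\|g(y)-\mu\|^2,\qquad \Gamma_U(g)=\mathbb E\|\Pi(g(y)-\mu)\|^2 .$$
If every variance is at least $\kappa$, then
$$\Gamma_U(g)\ge\|\Pi(g(\mu)-\mu)\|^2+\kappa\|\Pi A_g\|_F^2 . \tag{A1}$$

Given a thinning $J$ and the revealed responses, the hidden responses remain independent with their original laws. We apply the lemmas conditionally in this way, and $\mathcal R_J$ then denotes the conditional risk. Thinnings are not conditioned to contain $\tau$ unless we say so. The vector $\iota_i$ is the $i$th coordinate vector, and $\|\cdot\|$ is the operator norm for matrices.

**Lemma 1** *For $\gamma\ge4$,*
$$\mathcal R_I(\mathcal T_Ug)\le\mathcal R_I(g)-\Gamma_U(g)+\frac4\gamma\|\Pi A_g\|_F^2+3\gamma\dim U . \tag{A2}$$
*If every variance is at least $\kappa$ and $\gamma=8/\kappa$, then*
$$\mathcal R_I(\mathcal T_Ug)\le\mathcal R_I(g)-\tfrac12\Gamma_U(g)+3\gamma\dim U . \tag{A3}$$

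**Proof.** Let $D=(\mathrm{Id}-\Pi)(g(y)-\mu)+\Pi(y-\mu)$. The two terms are orthogonal, so
$$\mathbb E\|D\|^2\le\mathcal R_I(g)-\Gamma_U(g)+\dim U .$$
The error of (1) at unit $i$ is $(D_i-a_iy_i-\gamma h_i\mu_i)/(1+\gamma h_i)$. If $h_i=0$, it equals $D_i$. Otherwise it is a convex combination of $D_i$ and $-\mu_i-a_iy_i/(\gamma h_i)$, with weight at most $\gamma h_i$ on the latter. Its square is therefore at most
$$D_i^2+2\gamma h_i\mu_i^2+\frac{2a_i^2y_i^2}{\gamma h_i}.$$
Since $(\Pi A_g)_{ii}=\langle\Pi\iota_i,\Pi A_g\iota_i\rangle$, we have $a_i^2\le2h_i(h_i+\|\Pi A_g\iota_i\|^2)$. Sum over $i$, and use $\sum_ih_i=\dim U$ and $1+2\gamma+4/\gamma\le3\gamma$. This proves (A2). Inequality (A3) follows from (A1). ∎

**Lemma 2** *Let $J$ be a $\rho$-thinning with $0<\rho\le1/2$. Let $z$ equal $y/(1-\rho)$ outside $J$ and zero on $J$. For nonrandom $g$ and a nonrandom zero-diagonal matrix $A$, we have $\mathbb E\,\mathcal R_J(g|_J)=\rho\mathcal R_I(g)$ and*
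$$\mathbb E\|\{g(y)+A(z-y)-\mu\}_J\|^2\le\rho\,\mathcal R_I(g)+2\rho^2\|A\|_F^2 .$$

**Proof.** Each event $\{i\in J\}$ has probability $\rho$ and is independent of $y$, which gives the identity. Given $y$ and $i\in J$, the variables $z_s-y_s$ for $s\ne i$ are independent and centered, with variances $\rho y_s^2/(1-\rho)\le2\rho y_s^2$. Expand the square in coordinate $i$, use $A_{ii}=0$, and sum. ∎

**Lemma 3** *Let $A_1,\ldots,A_r$ be nonrandom with zero diagonals, and put $\Sigma=\sum_jA_jA_j^\top$. Let $(\chi_s,\eta_s)_{s\in I}$ be independent pairs with $\chi_s\in\{0,1\}$, $\mathbb E\eta_s=0$ and $\mathbb E\eta_s^4\le1$. Put $F=[A_1\eta,\ldots,A_r\eta]$, $\chi=\operatorname{diag}(\chi_s)$ and $S=F^\top\chi F$. Then*
$$\mathbb E\|S-\mathbb ES\|_F^2\le60\,\|\Sigma\|\operatorname{trace}\Sigma .$$

**Proof.** Put $\omega=\|\Sigma\|\operatorname{trace}\Sigma$ and $C_s=[A_1\iota_s,\ldots,A_r\iota_s]$. Then $F=\sum_s\eta_sC_s$, $\sum_sC_sC_s^\top=\Sigma$, and row $s$ of $C_s$ vanishes.

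Let $S_s$ be the value of $S$ when $\chi_s=\eta_s=0$. As $S_s$ does not depend on pair $s$, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each entry, gives
$$\mathbb E\|S-\mathbb ES\|_F^2\le\sum_s\mathbb E\|S-S_s\|_F^2 .$$
With $f_s^\top$ denoting row $s$ of $F$,
$$S-S_s=\chi_sf_sf_s^\top+\eta_s(Y_s+Y_s^\top)+\eta_s^2C_s^\top\chi C_s,\qquad Y_s=C_s^\top\chi(F-\eta_sC_s).$$
We bound the three terms.

First, $\mathbb E(a^\top\eta)^4\le3\|a\|^4$ for every vector $a$. Minkowski's inequality then gives $\mathbb E\|f_s\|^4\le3\Sigma_{ss}^2$, and the sum over $s$ is at most $3\omega$.

Second, $\|C_s^\top\chi C_s\|_F^2\le\|\Sigma\|\|C_s\|_F^2$. The last term thus contributes at most $\omega$.

Third, $Y_s$ is independent of pair $s$, and
$$\sum_s\|C_s^\top\chi F\|_F^2=\operatorname{trace}(F^\top\chi\Sigma\chi F)\le\|\Sigma\|\|F\|_F^2 .$$
Since $\mathbb E\|F\|_F^2\le\operatorname{trace}\Sigma$, this and the second bound give $\sum_s\mathbb E\|Y_s\|_F^2\le4\omega$. The middle term thus contributes at most $16\omega$.

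The total is at most $3(3+1+16)\omega$. ∎

The next two lemmas concern one round of Box 1, applied to a nonrandom family $\mathcal G$ of dimension $d$. In Lemmas 4–6, every variance is at least $\kappa$.

**Lemma 4** *For every $g\in\mathcal G$,*
$$q^{-1}\,\mathbb E\min_{g'\in\mathcal G'}\mathcal R_{I_3}(g')\le\mathcal R_I(g)+C_1d,\qquad C_1=3\gamma\Big(\frac1\delta+\frac1\alpha+\frac1q\Big)+\frac1\alpha .$$

**Proof.** *The gain from correction.* Put $\Gamma_0=\Gamma_{U_0}(g)$ and $\Gamma_1=\alpha^{-1}\mathbb E\,\Gamma_{U_1}(g^{(0)}|_{I_1})$. We have $\dim U_0\le d/\delta$ and $\dim U_1\le d$. Two applications of (A3), together with Lemma 2, give
$$\alpha^{-1}\mathbb E\,\mathcal R_{I_1}(g^{(1)})\le\mathcal R_I(g)-\tfrac12(\Gamma_0+\Gamma_1)+3\gamma d\,(\delta^{-1}+\alpha^{-1}). \tag{A4}$$

*The error of the pilot.* Condition on $I_1$ and $y_{I\setminus I_1}$, and let $A$ be the matrix of $g^{(0)}|_{I_1}$. The coordinates of $u_{I_1}$ are independent, with means $\mu_i$ and variances at most 2. Hence the conditional mean of $\|\Pi_1(g^{(0)}(u)-u)_{I_1}\|^2$ is at most
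$$\|\Pi_1\{g^{(0)}|_{I_1}(\mu_{I_1})-\mu_{I_1}\}\|^2+2\|\Pi_1(A-\mathrm{Id})\|_F^2\le\frac4\kappa\Gamma_{U_1}(g^{(0)}|_{I_1})+4d,$$
by (A1). Also $\|\Pi_0A_g\|_F^2\le\Gamma_0/\kappa$. Therefore
$$\mathbb E\Psi(g)\le\frac4\kappa(\Gamma_0+\Gamma_1)+\frac{4d}\alpha .$$

Write $g=\bar g+\Delta$ with $\bar g\in\hat g+\mathcal B$ and $\Delta\in\mathcal C$. Since $\hat g$ minimizes the quadratic $\Psi$, we have $\Psi(g)=\Psi(\hat g)+Q(g-\hat g)$. By the construction of $\mathcal B$ and $\mathcal C$,
$$c\|A_\Delta\|_F^2\le Q(\Delta)\le Q(g-\hat g)\le\Psi(g).$$
Because $4\beta/(\alpha c)=\kappa/8$, it follows that
$$\frac{4\beta}\alpha\,\mathbb E\|A_\Delta\|_F^2\le\tfrac12(\Gamma_0+\Gamma_1)+\frac d\alpha . \tag{A5}$$

*The last thinning.* The forecast $\bar g^{(3)}$ belongs to $\mathcal G'$. By (2),
$$\bar g^{(3)}=\mathcal T_{U_3}\{\bar g^{(1)}|_{I_3}+\Delta^{(1)}(z)_{I_3}\}.$$
On $I_1$ we have
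$$\bar g^{(1)}(y)+\Delta^{(1)}(z)=g^{(1)}(y)+A_{\Delta^{(1)}}(z-y).$$
Here $z-y$ vanishes outside $I_2$, and $\|A_{\Delta^{(1)}}\|_F\le\|A_\Delta\|_F$ by (3).

Apply (A3) on $I_3$, dropping its negative term. Then apply Lemma 2 on $I_2$, conditionally on $I_1$, $I_2$ and $y_{I\setminus I_2}$, which determine $\Delta$. This gives
$$\mathbb E\,\mathcal R_{I_3}(\bar g^{(3)})\le\beta\,\mathbb E\,\mathcal R_{I_2}(g^{(1)}|_{I_2})+2\beta^2\,\mathbb E\|A_\Delta\|_F^2+3\gamma d .$$
The forecast $g^{(1)}$ is determined before $I_2$ is drawn, so the first term equals $(\beta/2)\,\mathbb E\,\mathcal R_{I_1}(g^{(1)})$. Dividing by $q=\alpha\beta/2$,
$$q^{-1}\mathbb E\,\mathcal R_{I_3}(\bar g^{(3)})\le\alpha^{-1}\mathbb E\,\mathcal R_{I_1}(g^{(1)})+\frac{4\beta}\alpha\,\mathbb E\|A_\Delta\|_F^2+\frac{3\gamma d}q .$$
Substitute (A4) and (A5). The terms $\Gamma_0+\Gamma_1$ cancel. ∎

**Lemma 5** *We have $\mathbb E\dim\mathcal G'\le qd/2$.*

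**Proof.** It suffices to bound $\mathbb E\dim\mathcal B$. For $A$ in the span of $A_1,\ldots,A_r$, let $A'$ be the matrix (3) for $U_0$. Thus $\Delta^{(0)}$ has matrix $A_\Delta'$. Put $\Sigma'=\sum_jA_j'A_j'^\top$.

*Two deterministic bounds.* The matrices $A_j^\circ=A_j-\Pi_0A_j$ satisfy $\|\sum_jA_j^\circ A_j^{\circ\top}\|\le\delta$. In particular, $\sum_j(A_j^\circ)_{ii}^2\le\delta$ for each $i$. Subtracting the diagonals and shrinking the rows therefore gives
$$\|\Sigma'\|\le4\delta,\qquad\operatorname{trace}\Sigma'\le d. \tag{A6}$$
Next, $A=\operatorname{off}(A-\Pi_0A)+\operatorname{off}(\Pi_0A)$, so
$$\|A\|_F^2\le2(1+\gamma)^2\{\|A'\|_F^2+\|\Pi_0A\|_F^2\}. \tag{A7}$$

*A lower bound for $Q$.* Put $\zeta=u-\mu$ and $\eta=u-v$. Let $\Pi_*$ project onto $\{\Delta^{(0)}(\mu)_{I_1}:\Delta\in\mathcal D\}$. This subspace has dimension at most $d$ and is random only through $I_1$. Define three random quadratic forms in $A$:
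$$s_1(A)=\|(A'\zeta)_{I_1}\|^2,\qquad s_2(A)=\|\Pi_*(A'\zeta)_{I_1}\|^2,\qquad s_3(A)=\|(A'\eta)_{I_1}\|^2 .$$
Let $A=A_\Delta$. Applying $\mathrm{Id}-\Pi_*$ shows that $\|\Delta^{(0)}(u)_{I_1}\|^2\ge s_1(A)-s_2(A)$. Since $\Delta^{(0)}(v)_{I_1}\in U_1$, the squared distance from $\Delta^{(0)}(u)_{I_1}$ to $U_1$ is at most $s_3(A)$. Hence
$$Q(\Delta)\ge\|\Pi_0A\|_F^2+\alpha^{-1}(s_1-s_2-s_3)(A). \tag{A8}$$

The triples $(1\{s\in I_1\},\zeta_s,\eta_s)$ are independent across units. Both $\zeta_s$ and $\eta_s$ are centered, with fourth moments at most 81. Since $\mathbb E(u_s\mid y_s)=y_s$, we have $\mathbb E\zeta_s^2\ge\kappa$. Direct calculation gives
$$\mathbb E\eta_s^2=\Big(\frac{\alpha^2}{1-\alpha}+2\alpha\Big)\mathbb Ey_s^2\le3\alpha=\frac\kappa2 .$$
As $A'$ has zero diagonal, $(A'\zeta)_i$ and $(A'\eta)_i$ are independent of $\{i\in I_1\}$. The mean forms $\bar s_l=\mathbb Es_l$ therefore satisfy $(\bar s_1-\bar s_3)(A)\ge(\alpha\kappa/2)\|A'\|_F^2$. By (A7) and the choice of $c$,
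$$\|\Pi_0A\|_F^2+\alpha^{-1}(\bar s_1-\bar s_3)(A)\ge2c\|A\|_F^2 .$$
For $\Delta\in\mathcal B$ we have $Q(\Delta)\le c\|A\|_F^2$, so (A8) implies
$$\alpha c\|A\|_F^2\le s_2(A)+(s_3-\bar s_3)(A)-(s_1-\bar s_1)(A). \tag{A9}$$

*Counting dimensions.* Let $S_l$ be the matrix of $s_l$ in the basis $A_1,\ldots,A_r$. Put
$$k=\dim\mathcal B,\qquad Z=\|S_1-\mathbb ES_1\|_F+\|S_3-\mathbb ES_3\|_F .$$
The map $\Delta\mapsto A_\Delta$ is injective on $\mathcal B$, because $c\|A_\Delta\|_F^2>Q(\Delta)\ge0$ for nonzero $\Delta\in\mathcal B$. Sum (A9) over an orthonormal basis of its image:
$$\alpha ck\le\operatorname{trace}S_2+\sqrt k\,Z,\qquad\text{whence}\qquad k\le\frac{2\operatorname{trace}S_2}{\alpha c}+\frac{Z^2}{(\alpha c)^2}.$$
Given $I_1$, the $\zeta_s$ are independent and centered, with variances at most 2. So (A6) gives
$$\mathbb E\operatorname{trace}S_2\le2\,\mathbb E\operatorname{trace}(\Pi_*\Sigma'_{I_1I_1})\le8\delta d .$$
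Lemma 3, applied to $\zeta/3$ and $\eta/3$, gives $\mathbb EZ^2\le4\cdot81\cdot60\cdot4\delta d$. Hence $\mathbb Ek\le10^5\delta d/(\alpha c)^2=qd/2$. ∎

**Lemma 6** *Let $|I|\le n$ and let $\mathcal G$ be any family of dimension $d$ on $I$. Let $\hat\mu_i$ be the output of Box 1, started from $(I,\mathcal G)$, with $B=1$ and $\tau=i$. Then*
$$\sum_{i\in I}\mathbb E(\hat\mu_i-\mu_i)^2\le\min_{g\in\mathcal G}\mathcal R_I(g)+C_0\kappa^{-15}d .$$

**Proof.** We claim that, if at most $k$ rounds are allowed, the left side is at most
$$\min_{g\in\mathcal G}\mathcal R_I(g)+(2C_1+2^{-k}n)\,d . \tag{A10}$$
This is immediate for $d=0$. For $d\ge1$ and $k=0$, the output is zero and its risk is at most $n\le nd$.

Suppose that (A10) holds for $k$ and every family, and allow $k+1$ rounds. Each unit lies in $I_3$ with probability $q$, independently of $y$. The forecast for unit $i$ uses a first round conditioned on $i\in I_3$. The total risk is therefore $q^{-1}$ times the expected total risk on $I_3$ of the $k$-round algorithm started from $\mathcal G'$.

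The family $\mathcal G'$ does not depend on $y_{I_3}$, so the induction hypothesis applies conditionally. With Lemmas 4 and 5, the total risk is at most
$$q^{-1}\mathbb E\Big\{\min_{\mathcal G'}\mathcal R_{I_3}+(2C_1+2^{-k}n)\dim\mathcal G'\Big\}\le\min_{\mathcal G}\mathcal R_I+C_1d+\tfrac12(2C_1+2^{-k}n)\,d .$$
This proves (A10) for $k+1$.

Take $k=\lceil\log_2n\rceil$. By (4), $c\asymp\kappa^3$, $q\asymp\kappa^6$ and $\delta\asymp\kappa^{14}$. Hence $2C_1+1\le C_0\kappa^{-15}$ for an absolute constant $C_0$. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 1.** By scaling, take $B=1$. Under any fixed labeling, the labeled data have the law of the original data. Hence $\tau$ is uniform and independent of the labeled data. Let $\mu_i$ be the value of $f$ at input $i$, and define $\hat\mu_i$ as in Lemma 6. Then
$$nR_T(\hat f^{\mathrm{RHA}})=\sum_i\mathbb E(\hat\mu_i-\mu_i)^2 .$$
Exchangeability also gives
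$$nR_T(w)=\mathbb E\|A(w)y-\mu\|^2,\qquad V_T(w)=\mathbb E\|A(w)\|_F^2 . \tag{A11}$$
Given the labeled inputs, the initial family is nonrandom and has dimension at most $M$. Apply Lemma 6 conditionally, bound its minimum by the value at $w$, and take expectations. This proves (5). ∎

**Proof of Theorem 2.** Let $r=\lfloor M/2\rfloor$. The input distribution puts mass $1/(4T)$ on each of the points $1,\ldots,r$. It spreads mass $\xi/T$ uniformly over a set $H$ of $10T^2$ further points. The remaining mass, at least $1/2$, lies at the point 0.

Let $f(0)=1$, and let the other values of $f$ be arbitrary signs. The errors equal $\pm1/10$ with equal probabilities. Let $\bar y_0$ be the mean training response at 0, or zero if there is none. The number $N$ of such responses satisfies
$$\mathbb E(N^{-1};N\ge1)\le2\,\mathbb E(N+1)^{-1}\le4/T .$$
Hence $T\,\mathbb E(\bar y_0-1)^2\le0.04+T2^{-T}\le1/20$.

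For $j\le r$, learner $(j,\pm)$ forecasts $\bar y_0$ at 0, $\pm r\bar y_0$ at $j$, and zero elsewhere. Repeat one learner if $M$ is odd. All combinations vanish on $H$, so $\xi_T\ge\xi$. Weight $1/r$ on each learner $(j,f(j))$ produces $f(x)\bar y_0$ off $H$, so $\xi_T\le\xi+1/20$.

Now draw the signs independently and uniformly. At a nonzero input absent from the training sample, every forecast has conditional mean squared error at least one. Averaged over the signs,
$$TR_T(\hat f)\ge\frac r4\cdot\frac34+\xi\Big(1-\frac{\xi}{10T^2}\Big)\ge\xi+\frac{3r}{16}-0.01\ge\xi+\frac1{20}+\frac r8 .$$
Since $r\ge M/3$, the claim follows. ∎

**Proof of Theorem 3.** *Upper bound.* In Section 3.2, property (2) gives $\mathcal T_U0=\mathcal T_U\{(A(w)z)_J\}$ for every $w$. The argument on the right is a constant forecast on $J$, so its matrix is zero. Inequality (A2), Lemma 2 and (A11) give
$$nR_T(\hat f)\le nR_T(w)+2\rho V_T(w)+12M/\rho .$$
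Take $\rho=\min\{1/2,\sqrt{M/V}\}$. The zero forecast has risk at most one, which supplies the other term in the minimum.

*Lower bound.* Let the inputs be a uniformly random ordering of $1,\ldots,n$, and let the errors vanish. Put $r=\lfloor\min(M,n)/2\rfloor$. Let $k$ be the largest odd integer with $rk\le n/2$ and $3+rk(k-1)\le V$; note that $k=1$ qualifies.

Form $r$ disjoint blocks of $k$ points. On the remaining $n_0\ge n/2$ points, set $f=1$, and let $\bar y_0$ be the mean of their training responses. On block $j$, let $f$ be a pattern of signs whose sum $\theta_j$ is $1$ or $-1$.

Outside the blocks, every learner forecasts $\bar y_0$. At a point of block $l$, learner $(j,\pm)$ forecasts $\pm r1\{l=j\}\bar y_0$ minus the sum of the other responses in that block. Repeat learners to obtain $M$ in all. Weight $1/r$ on each learner $(j,\theta_j)$ gives $R_T(w)=0$ and
$$V_T(w)=\frac{n_0}{n_0-1}+\frac{rk}{n_0}+rk(k-1)\le V .$$

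Draw the patterns independently and uniformly. For a target in a block, the other responses in that block sum to zero with probability $(k+1)/(2k)>1/2$. In that event both signs are equally likely given the data. So every forecast has average risk at least $rk/(2n)$.

It remains to bound $rk$. If $M\ge n$, then $rk\ge n/3$. Otherwise $rk\ge r\ge M/3$, and maximality of $k$ gives either $3rk>n/2$ or
$$V<3+r(k+1)(k+2)\le9rk^2 .$$
The last inequality implies $rk>\sqrt{rV}/3$. In every case $rk$ is at least a constant times $\min\{n,M+\sqrt{MV}\}$. ∎

**Proof of Theorem 4.** We use the secret-sharing scheme of Shamir (1979). Fix a prime $L\ge T(T+1)$. A model is a polynomial $\phi$ of degree $T$ over the field $\mathbb F_L$, with leading coefficient $\theta\in\{1,2\}$. The inputs are $X_t=(Z_t,\phi(Z_t))$, with the $Z_t$ independent and uniform on $\mathbb F_L$. Let $f\equiv1$, and let the errors be independent random signs.

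Put $b=T^{-1/4}$ and let $\bar y$ be the mean training response. When $Z_1,\ldots,Z_{T+1}$ are distinct, interpolation of the inputs recovers $\theta$. Learner $m\in\{1,2\}$ forecasts $-(1-b)\bar y$ if they are distinct and the recovered coefficient differs from $m$. In all other cases it forecasts $(1-b)\bar y$.

Learner $\theta$ always forecasts $(1-b)\bar y$, so $\xi_T\le\sqrt T+1$. Every convex combination has conditional mean at most $1-b$ given the inputs, so $\xi_T\ge\sqrt T$.

Draw $\phi$ uniformly. Its values at up to $T$ distinct points are uniform whatever $\theta$ is. Thus $\theta$ is independent of the training sample, $\hat w$ and $Z_{T+1}$ jointly. The $Z_t$ are distinct with probability at least $1/2$, and on that event
$$\hat f_{\hat w}(X_{T+1})=\pm(\hat w_1-\hat w_2)(1-b)\bar y,$$
with the sign determined by $\theta$. Averaging over this sign gives a squared error of at least one. The average risk is therefore at least $1/2$. ∎

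### A.3 Proofs of Corollaries

**Proof of Corollary 5.** Divide (5) by $\xi_T/T$. LSSVR satisfies Condition C.1. For the last assertion, apply Theorem 2 with $M=\lfloor\sqrt T\rfloor$ and $\xi=M/\varepsilon$. Then $M/\xi_T\le\varepsilon$, while the worst-case risk ratio of any sequence of forecasts has lower limit at least $1+\varepsilon/24$. ∎

**Proof of Corollary 6.** We clone the observations, a device used by Nemirovski (2000). For $K\ge2$, take independent standard normal variables $Z_{ik}$, $k\le K$, with averages $\bar Z_i$ over $k$. Put
$$y_{ik}=y_i+\sigma\sqrt K\,(Z_{ik}-\bar Z_i).$$
The $y_{ik}$ are independent $N(\mu_i,K\sigma^2)$ variables, and their average over $k$ is $y_i$. If $\max_i\mu_i^2\le K\sigma^2$, then after division by $2\sigma\sqrt K$ they satisfy the assumptions of Lemma 6 with $\kappa=1/4$.

Write $\hat\mu(w)=\sum_mw_m\hat\mu_{(m)}$ and $R(w)=\mathbb E\|\hat\mu(w)-\mu\|^2$. To forecast unit $(i,k)$, take coordinate $i$ of $\hat\mu(w)$ and replace $y_i$ by the average of its other $K-1$ clones. This defines a zero-diagonal family of dimension at most $M$. The replacement preserves the bias and multiplies the variance by at most $K/(K-1)$.

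Apply Lemma 6, undo the scaling, average the outputs over $k$, and take the conditional expectation given $y$. By Jensen's inequality, the resulting estimator $\hat\mu^K$ satisfies
$$\mathbb E\|\hat\mu^K-\mu\|^2\le\frac K{K-1}\min_wR(w)+C\sigma^2M\qquad\text{whenever }\max_i\mu_i^2\le K\sigma^2, \tag{A12}$$
with $C=4^{16}C_0$.

Taking $\mu=0$ and $w=0$ shows that $(\hat\mu^K)$ is bounded in $L^2(N(0,\sigma^2\mathrm{Id}_T))$. Let $\hat\mu$ be the weak limit of a subsequence. For each $\mu$, the risk is a convex functional on this space, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. Letting $K\to\infty$ along the subsequence in (A12) completes the proof. ∎
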